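\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{bsa}{Boundary Sparsity Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Stochastic And-Or Grammars: A Complexity Dichotomy and Inference without Composition Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu showed that parsing and marginal inference with stochastic context-free And-Or grammars (AOG) are NP-hard, and that both become tractable when a data sample has polynomially many valid compositions.
We sharpen the hardness theorem to a dichotomy. Let the ground And-Or graph range over a class closed under topological minors. If the class has bounded treewidth, both problems take polynomial time, even for recursive grammars with exponentially many compositions. Otherwise parsing is NP-hard and marginal inference is \#P-hard.
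We then consider any fixed AOG whose rules place parts within a bounded distance in $\mathbb{Z}^d$. On every sample of size $n$, we solve both problems exactly with $O(n)$ arithmetic operations if $d=1$ and in time $2^{O(n^{1-1/d})}$ if $d\ge2$, whereas enumerating compositions can take time $2^{\Omega(n)}$. We complement the algorithms with unconditional lower bounds for monotone circuits.
\end{abstract}

\section{Introduction}
Stochastic grammars describe a complex pattern through the ways in which it can be assembled from simpler ones. Stochastic And-Or grammars (AOG) \cite{zhu} carry this idea from sentences to images and events, where the parts of a pattern need not be contiguous. Tu \cite{tu} gave a definition of these grammars that applies to any type of data. He proved that finding the most likely parse and computing the marginal probability of a sample are NP-hard, and he gave a bottom-up algorithm that is polynomial under the \emph{composition sparsity assumption}, which says that the sample contains polynomially many valid compositions. The assumption holds for substrings and rectangular patches. It already fails for a three-node grammar of curves.

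Our first contribution is \emph{an exact inference algorithm that does not enumerate compositions}. It cuts the ground And-Or graph along a tree decomposition and records only how often a parse uses each vertex of a cut. A determinant accounts for the ways in which these uses fit together into a tree. The algorithm leads to \emph{a dichotomy} that strengthens Tu's hardness theorem: among graph classes closed under topological minors, inference is tractable exactly on those of bounded treewidth, unless $\mathrm{P}=\mathrm{NP}$.

Our second contribution is \emph{subexponential inference for all local grammars}, that is, grammars that place each part within a bounded distance of the whole. The line drawing grammar that illustrates the framework in \cite{tu} is of this kind. We show that a parse can visit any one position only a constant number of times, however the grammar branches or recurses. For images with $n$ atomic patterns, this reduces the worst-case cost of exact inference from $2^{\Omega(n)}$ for Tu's algorithm to $2^{O(\sqrt n)}$. For one-dimensional data the number of operations becomes linear. We also prove that monotone circuits, which include sum-product networks \cite{poon}, cannot achieve exponents of smaller order.

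\section{Stochastic And-Or Grammars and Their Ground Graphs}
We use the definition of \cite{tu}. A stochastic context-free AOG has terminal nodes, And-nodes, Or-nodes and a start symbol $S$. Every instance of a node carries a parameter, and we call a pair of a node and a parameter an \emph{item}. There are two kinds of rules.
\begin{itemize}
\item Each And-node heads one And-rule $A\to\{x_1,\dots,x_j\}$ with $j\ge2$. The parameters of the children must satisfy a relation $t(\theta_1,\dots,\theta_j)$, and the parameter of $A$ is then $f(\theta_1,\dots,\theta_j)$. Both $t$ and $f$ are computable in polynomial time.
\item An Or-rule $O\to x$ has a rational probability and leaves the parameter unchanged.
\end{itemize}
We assume throughout that the Or-rules alone form no cycle. This is weaker than the normal form required by Tu's algorithm, and it permits arbitrary recursion through And-rules.

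A data sample $X$ is a set of $n$ distinct terminal items. A parse is a derivation tree from $S$ whose leaves are the elements of $X$, each occurring once. Its probability is the product of the probabilities of the Or-rules it uses. \emph{Parsing} asks for a most likely parse, if there is one. The \emph{marginal probability} $P(X)$ is the sum over all parses.

Fix a finite set of items that includes every item used in a parse of $X$, and whose terminal items are exactly those of $X$. The \emph{ground graph} $D=(V,E)$ over this set is the following directed multigraph.
\begin{description}
\item[Terminals] are the elements of $X$. They have no outgoing arcs.
\item[And-vertices] are the valid applications of And-rules within the set. Each has one arc to each of its $j$ child items.
\item[Or-vertices] are the nonterminal items and a new root $s$. The root has an arc to each $(S,\theta)$. An item of an And-node has an arc to each application that it heads. An item $(O,\theta)$ has an arc to $(x,\theta)$ for each rule $O\to x$, provided $(x,\theta)$ is in the set.
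\end{description}
An arc $e$ that comes from an Or-rule has the probability of that rule as its weight $p_e$. All other arcs have weight $1$. If all parameters are null, $D$ is the usual diagram of the grammar, up to subdivided arcs and a path attached to the start symbol. If parameters range over a given set of polynomial size and rules have bounded length, $D$ can be built in polynomial time.

Our algorithm applies to any \emph{And-Or graph}. By this we mean a finite directed multigraph with these three kinds of vertices, in which the root has no incoming arcs, And-vertices have at least two outgoing arcs, weights are nonnegative, and no cycle consists of Or-vertices only. A parse unfolds the graph from $s$ into a finite tree, following all arcs at an And-vertex and one arc at an Or-vertex, so that each terminal is reached once. Its weight is the product of its arc weights.

A parse has $n$ leaves and at most $n-1$ occurrences of And-vertices. Directly above each of these lies a possibly empty chain of distinct Or-vertices. Hence
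\begin{equation}\label{eq:count}
\text{every vertex occurs fewer than $2n$ times in a parse.}
\end{equation}

\subsection{Related Models and Results}
AOGs with null parameters are commutative context-free grammars. Their membership problem is NP-complete \cite{huynh}, and derivability is characterized by balance equations together with a reachability condition \cite{esparza}. Polynomial algorithms are known for regular grammars over a fixed alphabet \cite{kopczynski}. For general grammars, fast subset convolution \cite{bhkk} speeds up the bottom-up sum, but it still uses tables over all $2^n$ subsets.

The closest algorithmic work is that of Mannens et al.\ \cite{mannens}, who find minimum-cost connected flows and many-visits tours in time $|V|^{O(w)}$ on graphs of treewidth $w$. Their solutions are walks, which correspond to derivations with one nonterminal child per rule. We treat branching derivations and also sum over them.

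Polynomial parsers for picture grammars typically rely on rectangular constituents \cite{crespi}. When constituents can have any shape, membership is NP-complete even for regular chain code languages, although regular languages confined to a stripe are easy \cite{sudborough}. Chua and Felzenszwalb \cite{chua} represent their related scene grammars by factor graphs. That representation is exact for acyclic grammars, and inference is done by loopy belief propagation. Running times of $2^{O(n^{1-1/d})}$ are known for particular geometric problems such as Hamiltonian cycle \cite{deberg}. We know of no earlier bound of this form for general local AOGs.

Several of our tools are borrowed. Lemma~\ref{lem:count} is a form of the enumeration of multitype trees associated with Good's inversion formula \cite{good,bernardi}. Writing such determinants with anticommuting variables is standard \cite{caracciolo}. Evaluating determinants along a tree decomposition and pruning partial solutions by linear algebra are ideas of Bodlaender et al.\ \cite{bckn}; see also \cite{fomin,wlodarczyk}.

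\subsection{Inference}
The \emph{profile} of a parse is the pair $(m,k)$, where $m_v$ counts the occurrences of vertex $v$ and $k_e$ those of arc $e$. Every profile is \emph{balanced}:
\begin{align}
m_v&=[v=s]+\textstyle\sum_{e\text{ into }v}k_e &&\text{for every vertex }v,\label{eq:b1}\\
m_v&=1 &&\text{for every terminal }v,\label{eq:b2}\\
m_v&=\textstyle\sum_{e\text{ out of }v}k_e &&\text{for every Or-vertex }v,\label{eq:b3}\\
k_e&=m_v &&\text{for every arc $e$ out of an And-vertex }v.\label{eq:b4}
\end{align}
The weight $\prod_e p_e^{k_e}$ of a parse depends only on its profile. These equations are local, but they are not sufficient, because a balanced pair may contain cycles that the root never reaches.

Recall that a \emph{tree decomposition} of $D$ is a tree $T$ with a bag $B_\tau\subseteq V$ at each node $\tau$. The ends of each arc must share a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{treewidth} is the least possible size of the largest bag, minus one.

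\begin{definition}
A \emph{boundary system} is a tree decomposition with an explicit nonempty list $M_\tau\subseteq\mathbb{N}^{B_\tau}$ for each bag. The list must contain the restriction of $m$ to $B_\tau$ for every parse, and it must be closed under decreasing coordinates. We write $b=\max_\tau|M_\tau|$ and $h=\max_\tau|B_\tau|$.
\end{definition}

The algorithm computes in the exterior algebra over $\mathbb{Q}$ with generators $\alpha_v,\beta_v$ for $v\in V$. Generators anticommute and square to zero, so elements of even degree commute with everything. Every element is uniquely $y_0+\alpha_vy_1+\beta_vy_2+\alpha_v\beta_vy_3$ with the $y_i$ free of $\alpha_v,\beta_v$. Let $I_v$ be the linear map that returns $y_3$. Put $\hat\jmath=\max(j,1)$ and define
\[
\gamma_v(j)=\begin{cases}j!/\hat\jmath&v\text{ an Or-vertex},\\ 1/\hat\jmath&\text{otherwise},\end{cases}
\qquad
\gamma_e(j)=\begin{cases}1/j!&e\text{ leaves an Or-vertex},\\ 1&\text{otherwise}.\end{cases}
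\]
The factors of a vertex $v$ and of an arc $e$ from $u$ to $v$ are
\[
\phi_v(j)=\gamma_v(j)\,(1+\hat\jmath\,\alpha_v\beta_v),\qquad
\phi_e(j)=\gamma_e(j)\,(1-j\,\alpha_u\beta_v).
\]

Algorithm~\ref{alg} assumes that the decomposition is \emph{nice} \cite[Chapter 7]{cygan}. This means that it is rooted, that its root and leaf bags are empty, and that each inner node introduces a vertex, introduces an arc, forgets a vertex, or joins two children with the same bag. Each arc is introduced once, at a bag containing its ends. A table entry is indexed by a \emph{signature} $(m,i,o)$ of three vectors on the bag. Here $m_v$ is the proposed count of $v$, $i_v$ is the incoming count so far, and $o_v$ is the outgoing count so far if $v$ is an Or-vertex and is $0$ otherwise.

\begin{algorithm}[t]
\begin{algorithmic}[1]\small
\REQUIRE an And-Or graph and a boundary system with a nice decomposition
\ENSURE the marginal probability $P(X)$
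\STATE Set all entries $Z_\tau[m,i,o]$ to zero. Below, ignore any addition to an entry unless $m\in M_\tau$, $i\le m$ and $o\le m$.
\FORALL{nodes $\tau$, children first}
 \IF{$\tau$ is a leaf}
  \STATE $Z_\tau[\,]\leftarrow1$
 \ELSIF{$\tau$ joins $\tau_1$ and $\tau_2$}
  \FORALL{$m,i,o,i',o'$}
   \STATE add $Z_{\tau_1}[m,i,o]\,Z_{\tau_2}[m,i',o']$ to $Z_\tau[m,i+i',o+o']$
  \ENDFOR
 \ELSE
  \FORALL{signatures $\sigma=(m,i,o)$ of the child, with entry $z$}
   \IF{$\tau$ introduces a vertex $v$}
    \STATE for each value of $m_v$, add $z$ to $Z_\tau[\sigma\text{ extended by }(m_v,0,0)]$
   \ELSIF{$\tau$ introduces an arc $e$ from $u$ to $v$}
    \FORALL{$0\le j\le m_v$, with $j=m_u$ if $u$ is an And-vertex}
     \STATE $\sigma'\leftarrow\sigma$ with $j$ added to $i_v$, and to $o_u$ if $u$ is an Or-vertex
     \STATE add $p_e^{\,j}\phi_e(j)\,z$ to $Z_\tau[\sigma']$
    \ENDFOR
   \ELSIF{$\tau$ forgets $v$ and $\sigma$ satisfies \eqref{eq:b1}--\eqref{eq:b3} at $v$}
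    \STATE add $I_v(\phi_v(m_v)\,z)$ to $Z_\tau[\sigma\text{ without }v]$
   \ENDIF
  \ENDFOR
 \ENDIF
\ENDFOR
\RETURN the single entry at the root
\end{algorithmic}
\caption{Marginal inference with a boundary system}\label{alg}
\end{algorithm}

For parsing we cannot just replace sums by maxima, since invalid profiles are removed by cancellation. Each entry instead keeps a short list of heavy partial solutions that span all the others. The details, and the proofs for this subsection, are in \ref{app:alg}.

\begin{theorem}\label{thm:alg}
Given an And-Or graph and a boundary system, the marginal probability and the probability of a most likely parse can be computed deterministically with $(bh)^{O(1)}(|T|+|E|)$ arithmetic operations. The bit complexity, including the construction of a most likely parse, is polynomial in $b$ and the sizes of $D$ and $T$.
\end{theorem}

Inference is therefore tractable under the following condition.
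\begin{bsa}
The ground graph and a boundary system for it can be constructed in time polynomial in the sizes of the grammar and the sample.
\end{bsa}

This assumption can also be combined with composition sparsity. Call an And-vertex \emph{flat} if it has one incoming arc and its children are distinct terminals. If a sub-grammar has few valid compositions, Tu's algorithm lists them with their probabilities. We can then replace the sub-grammar by one flat vertex for each composition, entered by an arc of that weight. A composition of size one needs only the arc.

\begin{proposition}\label{prop:flat}
Let $F$ be a set of $c$ flat vertices of $D$. Let $H$ be a given undirected graph of treewidth $w\ge1$ on $V\setminus F$ that contains all edges of $D-F$. Suppose that the children of each $g\in F$ induce a connected subgraph of $H$, and that one of them is adjacent in $H$ to the parent of $g$. Then both problems can be solved in time $(2n(c+1))^{O(w)}\mathrm{poly}(|D|)$.
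\end{proposition}

If the whole grammar is sparse, only the compositions covering $X$ need be kept, and $w\le2$ suffices. This is Tu's tractable case. For an example beyond it, let a string grammar generate contiguous phrases, and let a fixed recursive grammar combine the phrases in any order. Then $H$ can be the path of the sentence together with a constant number of vertices adjacent to everything.

\section{Structural Perspective of Stochastic AOGs}
We now ask which restrictions on the structure of a grammar make inference easier. We first restrict the ground graph and then the geometry of the rules.

\subsection{Restricted Ground Graphs}
A \emph{topological minor} of a graph is obtained by deleting vertices and edges and suppressing vertices of degree two. Classes closed under this operation include all minor-closed classes and the graphs with any given degree bound. When we say that $D$ belongs to a class, we disregard directions, loops and repeated arcs.

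\begin{theorem}\label{thm:dich}
Let $\mathcal{C}$ be a class of graphs closed under topological minors. Consider AOGs and samples that are given with a ground graph $D$ in $\mathcal{C}$.
\begin{enumerate}
\item If the treewidth of $\mathcal{C}$ is at most $w$, then parsing and marginal inference take time $(2n)^{O(w+1)}\mathrm{poly}(|D|)$.
\item If the treewidth of $\mathcal{C}$ is unbounded, then deciding whether a parse exists is NP-hard and marginal inference is \#P-hard. This holds for non-recursive AOGs with null parameters, probabilities in $\{\frac12,1\}$, and a planar ground graph of maximum degree three.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:dich}. Tu's theorem is the NP-hardness statement for the class of all graphs. The dichotomy concerns restrictions on the graph alone. A condition of another kind, such as composition sparsity, can still help at large treewidth.

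\subsection{Local Grammars}
\begin{definition}
An AOG is \emph{local in dimension $d$} if each parameter consists of a position in $\mathbb{Z}^d$ and an attribute from a finite set, and there is an integer $r\ge1$ such that every valid application of an And-rule puts each child within $\ell_\infty$-distance $r$ of its parent.
\end{definition}
Attributes can encode orientation or pose. The relations and functions are otherwise arbitrary and need not be invariant under translation.

\begin{theorem}\label{thm:local}
Fix an AOG that is local in dimension $d$. On every sample of size $n$, parsing and marginal inference take time $2^{O(n^{1-1/d})}$ if $d\ge2$, up to a factor polynomial in the input length. If $d=1$ they take polynomial time, and the two probabilities need only $O(n)$ arithmetic operations once the sample is sorted. For $d=2$ and a sorted sample within $\rho$ consecutive rows, $2^{O(\rho)}n$ operations suffice.
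\end{theorem}

Here an evaluation of $t$ or $f$ counts as one operation. The constants depend on the grammar, and we have not optimized them. The proof is in \ref{app:local}. Its key step is that branching doubles the number of descendants at each level, while the room available for distinct terminals grows only polynomially. A parse therefore cannot accumulate many nodes at one position.

For comparison, take the curve grammar $S\to a\mid A$, $A\to\{a,S\}$, where $A$ inherits the position of $a$ and the two children are within distance $2$. Let the sample fill a cube, and list its points along a Hamiltonian path with unit steps. Deleting any set of even-numbered points leaves a valid composition. Tu's algorithm thus creates at least $2^{\lfloor n/2\rfloor}$ entries, even for $d=1$. If the children must instead be grid neighbors, the parses are the directed Hamiltonian paths of the sample. Parsing with this fixed grammar is then NP-hard for $d\ge2$ \cite{itai}, so a polynomial bound cannot be expected there.

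\subsection{Monotone Circuits}
Optimality of such exponents has usually been argued from the exponential time hypothesis, which recent preprints refute (see \cite{gaspers}). We give unconditional bounds in a restricted model instead. A \emph{monotone circuit} builds a polynomial from variables and nonnegative constants by binary sums and products. Sum-product networks and the summing version of Tu's algorithm have this form.

For a local grammar, the variables are soft evidence. Given a set $Y$ of $n$ sites and a score $z_{y,a}$ for terminal $a$ at site $y$, the \emph{evidence polynomial} is
\[
\sum_{\lambda}P(X_\lambda)\prod_{y\in Y}z_{y,\lambda(y)},
\]
where $\lambda$ ranges over labelings of the sites and $X_\lambda$ is the labeled sample. To compute it, make the sites the terminals and turn each item $(a,y)$ into an Or-vertex with one arc to $y$, of weight $z_{y,a}$. The proof of Theorem~\ref{thm:local} applies unchanged.

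\begin{theorem}\label{thm:mono}
The following bounds hold for the size of monotone circuits.
\begin{enumerate}
\item For large $n$ and every divisor $w$ of $n$ with $5\le w\le\sqrt n$, there is an acyclic And-Or graph with $n$ terminals, $O(nw)$ arcs and treewidth $w$ whose marginal, as a polynomial in the weights of the arcs leaving Or-vertices, requires size $n^{\Omega(w)}$.
\item For each $d\ge2$ there is a fixed local AOG with acyclic ground graphs whose evidence polynomial requires size $2^{\Omega(n^{1-1/d})}$ on arbitrarily large site sets.
\end{enumerate}
\end{theorem}

On acyclic graphs Algorithm~\ref{alg} can itself be made monotone, so for such graphs both bounds are tight up to the constants in the exponents. See \ref{app:mono} for the proofs. We claim no such lower bound for unrestricted algorithms.

\section{Conclusion}
Exact inference with a stochastic context-free AOG does not require listing its compositions. It is enough to list the counts that a parse can have on the bags of a tree decomposition. We have used this to turn the NP-hardness theorem for AOGs into a dichotomy governed by treewidth. We have also shown that every fixed local grammar admits inference with linearly many operations in one dimension and in time $2^{O(n^{1-1/d})}$ in higher dimensions, and that monotone circuits cannot improve the order of this exponent.

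\appendix
\gdef\thesection{Appendix \Alph{section}}
\gdef\thesubsection{\Alph{section}.\arabic{subsection}}

\section{Correctness of the Inference Algorithm}\label{app:alg}
\subsection{Parses with a Given Profile}
For a balanced pair $(m,k)$, let $K_{uv}$ be the sum of $k_e$ over the arcs from $u$ to $v$, and let $L=\mathrm{diag}(\hat m_v)_{v\in V}-K$.

\begin{lemma}\label{lem:count}
The number of parses with a balanced profile $(m,k)$ is
\[
\det L\;\prod_{v\in V}\gamma_v(m_v)\prod_{e\in E}\gamma_e(k_e).
\]
\end{lemma}
\begin{proof}
We first count labeled objects. Take finitely many distinguishable \emph{pieces}, one of which is the root. Each piece has an ordered list of typed \emph{slots}, and each non-root piece has a type. Suppose that for each type $v$ the number of slots of type $v$ equals the number $m_v$ of non-root pieces of type $v$. An \emph{assembly} is a type-preserving bijection from slots to non-root pieces that links all pieces into a tree.

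Let $U=\{v:m_v>0\}$. For a non-root piece $Q$ of type $v$, let $r_Q\in\mathbb{Z}^U$ be the unit vector at $v$ minus the vector that counts the slots of $Q$ by type. Let $\Lambda$ be the $U\times U$ matrix whose row $v$ is the sum of $r_Q$ over the pieces of type $v$. We claim that the number of assemblies is
\begin{equation}\label{eq:assembly}
\det\Lambda\;\prod_{v\in U}(m_v-1)!.
\end{equation}

We use induction on the number of non-root pieces. If there are none, both quantities are $1$. If there are some but the root has no slot, there is no assembly, and $\det\Lambda=0$ because every column sums to zero. Otherwise fix a slot of the root, of type $v$. Fill it with a piece $Q$ and regard $Q$ as part of the root. This gives a smaller instance, with matrix $\Lambda^Q$. The original number of assemblies is the sum of the numbers for these instances.

If $m_v\ge2$, then $\Lambda^Q$ differs from $\Lambda$ only in row $v$, which is $\Lambda_v-r_Q$. These rows sum over $Q$ to $(m_v-1)\Lambda_v$. Hence $\sum_Q\det\Lambda^Q=(m_v-1)\det\Lambda$, and multiplying by $(m_v-2)!\prod_{u\ne v}(m_u-1)!$ gives \eqref{eq:assembly}. If $m_v=1$, the chosen slot is the only one of type $v$, so column $v$ of $\Lambda$ is the unit vector at $v$. Deleting row and column $v$ preserves the determinant and yields $\Lambda^Q$. This proves the claim.

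Now create $k_e$ pieces for each arc $e$ from an Or-vertex $u$ to a vertex $v$, each of type $u$ with one slot of type $v$. For every other vertex $u$, create $m_u$ pieces of type $u$ with one slot for each outgoing arc, typed by its head. The single piece created for $s$ is the root. The balance equations give the hypothesis of the claim.

The nodes of a parse are distinguished by their arc sequences from the root. Each parse with profile $(m,k)$ therefore corresponds to exactly
\[
\prod_{e\text{ out of an Or-vertex}}k_e!\prod_{u\text{ not an Or-vertex}}m_u!
\]
assemblies. Moreover $\det L=\det\Lambda$, since column $v$ of $L$ is the unit vector at $v$ whenever $v=s$ or $m_v=0$. Dividing \eqref{eq:assembly} by the last display proves the lemma.
\end{proof}

The maps $I_v$ commute with each other, preserve even elements, and satisfy
\begin{equation}\label{eq:pull}
I_v(yy')=I_v(y)\,y'\qquad\text{if $y'$ is free of $\alpha_v,\beta_v$.}
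\end{equation}
We write $I_F$ for the composition of $I_v$ over $v\in F$.

\begin{lemma}\label{lem:ext}
The number of parses with a balanced profile $(m,k)$ is
\[
I_V\Bigl(\prod_v\phi_v(m_v)\prod_e\phi_e(k_e)\Bigr).
\]
\end{lemma}
\begin{proof}
Take out the scalars $\gamma$. As $\alpha_u^2=0$, the factors of $u$ and of its outgoing arcs multiply to $1+\sum_vL_{uv}\alpha_u\beta_v$. The part of top degree in the product over $u$ is
\[
\sum_{\pi}\prod_uL_{u\pi(u)}\,\alpha_u\beta_{\pi(u)}=\det L\;\prod_u\alpha_u\beta_u,
\]
where $\pi$ ranges over the permutations of $V$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Marginal Inference and Parsing}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By \eqref{eq:count} we may delete from the lists all vectors with an entry of $2n$ or more. The standard conversion gives a nice decomposition with $O(h|T|+|E|)$ nodes, in which each bag is a subset of an old bag. We give each new bag the restrictions of the vectors in the corresponding old list.

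Let $F_\tau$ be the set of vertices forgotten at or below $\tau$, and $E_\tau$ the set of arcs introduced there. Every arc incident to $F_\tau$ is in $E_\tau$. A \emph{partial profile} $\pi$ at $\tau$ assigns nonnegative integers $m$ to $B_\tau\cup F_\tau$ and $k$ to $E_\tau$ so that:
\begin{itemize}
\item the restriction of $m$ to each bag at or below $\tau$ is in the list of that bag;
\item \eqref{eq:b1}--\eqref{eq:b3} hold on $F_\tau$, and \eqref{eq:b4} holds on $E_\tau$;
\item the counts $i_v,o_v$ taken over $E_\tau$ are at most $m_v$ for all $v\in B_\tau$.
\end{itemize}
Its weight and its vector are
\[
\omega(\pi)=\prod_{e\in E_\tau}p_e^{k_e},\qquad
\Phi(\pi)=I_{F_\tau}\Bigl(\prod_{v\in F_\tau}\phi_v(m_v)\prod_{e\in E_\tau}\phi_e(k_e)\Bigr).
\]
At the root, the partial profiles are the balanced pairs that respect the lists. They include the profiles of all parses, and by Lemma~\ref{lem:ext} the scalar $\Phi(\pi)$ is the number of parses with profile $\pi$.

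\emph{Table sizes.} Since $M_\tau$ is closed downward, $i$ and $o$ belong to $M_\tau$, so there are at most $b^3$ signatures. If $k_e>0$, then $m$ is positive at both ends of $e$, and if $k_e=0$, then $\phi_e(k_e)=1$. Hence $\Phi(\pi)$ involves only the generators of those $v\in B_\tau$ with $m_v>0$. If there are $q$ such vertices, downward closure gives $2^q\le b$. The vectors with a given signature thus lie in a space of dimension $4^q\le b^2$.

\emph{Transitions.} A partial profile at $\tau$ restricts to one at each child. Conversely, it arises exactly once from those restrictions, in one of four ways.
\begin{itemize}
\item Introducing $v$ chooses $m_v$ and changes neither $\omega$ nor $\Phi$.
\item Introducing $e$ chooses $k_e$ subject to \eqref{eq:b4}, multiplies $\omega$ by $p_e^{k_e}$, and multiplies $\Phi$ by $\phi_e(k_e)$.
\item Forgetting $v$ checks \eqref{eq:b1}--\eqref{eq:b3} at $v$ and replaces $\Phi$ by $I_v(\phi_v(m_v)\Phi)$.
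\item A join combines two partial profiles that agree on the bag, and multiplies their weights and their vectors.
\end{itemize}
The formulas for $\Phi$ follow from \eqref{eq:pull}, because all factors are even. At a join we use that no factor on one side involves a vertex forgotten on the other. In every case, the validity of the step and the new signature depend only on the old signatures and the chosen count. Once these are fixed, the new vector is linear in each old vector.

\emph{Marginal.} By induction, $Z_\tau[\sigma]$ is the sum of $\omega(\pi)\Phi(\pi)$ over the partial profiles with signature $\sigma$. At the root this is $P(X)$.

\emph{Parsing.} For each signature we keep a list $\mathcal{L}$ of partial profiles with that signature, each stored as a weight, a vector and back-pointers. We maintain the invariant that every partial profile $\pi$ with the signature satisfies
\begin{equation}\label{eq:span}
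\Phi(\pi)\in\mathrm{span}\{\Phi(\pi'):\pi'\in\mathcal{L},\ \omega(\pi')\ge\omega(\pi)\}.
\end{equation}
At a leaf we keep the empty profile. At an inner node we apply all transitions to the lists of the children. The resulting candidates satisfy \eqref{eq:span}. Indeed, expand the vectors of the restrictions of $\pi$ by the invariant at the children. By linearity in each argument, $\Phi(\pi)$ is a combination of the vectors of candidates with the same signature. Each of these has weight at least $\omega(\pi)$, because weights are multiplied by nonnegative numbers.

Next sort the candidates by nonincreasing weight, and discard each one whose vector is in the span of the earlier ones. This preserves \eqref{eq:span}, removes zero vectors, and leaves at most $b^2$ candidates. At the root the vectors are scalars. So the list is empty if there is no parse, and otherwise it holds a heaviest profile that belongs to a parse.

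Recover this profile by back-pointers and create its pieces as in Lemma~\ref{lem:count}. Repeatedly fill a slot of the root with a piece that keeps \eqref{eq:assembly} positive. Such a piece always exists, and there are at most $2n|V|$ pieces. This constructs a parse in polynomial time.

\emph{Cost.} Each node takes $(bh)^{O(1)}$ operations. All weights, vector coordinates and table coordinates have a common denominator dividing $((2n)!)^{|V|+|E|}$ times the $2n$-th powers of the denominators of the $p_e$. Each is a sum of $2^{\mathrm{poly}(|D|)}$ terms of absolute value at most $2^{\mathrm{poly}(|D|)}$. They therefore have polynomial bit length, and the span tests take polynomial time by Gaussian elimination.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}$ times a polynomial \cite[Chapter 7]{cygan}. Take one for $H$, and add each $g\in F$ to every bag that contains a child of $g$. These bags form a subtree because the children induce a connected subgraph. One of them contains the parent of $g$. We thus have a decomposition of $D$.

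In a parse, each flat vertex occurs at most once, and those that occur have disjoint sets of children. So at most $|B|$ of the vertices added to an old bag $B$ occur. List all vectors with entries below $2n$ on $B$ and with at most $|B|$ ones, and otherwise zeros, on the added vertices. This list is closed downward and has at most $(2n(c+1))^{|B|}$ members. Theorem~\ref{thm:alg} completes the proof.
\end{proof}

\section{Computational Complexity on Graph Classes}\label{app:dich}
\begin{proof}[Proof of Theorem~\ref{thm:dich}]
For part 1, compute a decomposition with bags of size $O(w+1)$ and take $M_\tau=\{0,\dots,2n-1\}^{B_\tau}$. This is a boundary system by \eqref{eq:count}, so Theorem~\ref{thm:alg} applies.

For part 2, every planar graph is a minor of all graphs of sufficiently large treewidth \cite{rs}, and a minor of maximum degree three is a topological minor. Hence $\mathcal{C}$ contains all planar graphs of maximum degree three, and it suffices to prove hardness for those.

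An instance of planar exact cover by 3-sets is a family $\mathcal{F}$ of three-element subsets of a set $U$ whose bipartite incidence graph is planar. Deciding whether some subfamily partitions $U$ is NP-complete \cite{dyer}, and counting such subfamilies is \#P-hard \cite{hunt}. The difficulty in reducing from this problem is that the start symbol must reach all the sets without destroying planarity. We route the derivation through the dual graph.

Embed the incidence graph in the plane, and let $q$ be the number of faces. Choose a rooted spanning tree of the dual graph, and assign each $F\in\mathcal{F}$ to an incident face. The AOG has null parameters and the following nodes and rules.
\begin{enumerate}
\item Each $x\in U$ is a terminal. For each $F\in\mathcal{F}$, add a terminal $d_F$ and the rules $O_F\to d_F\mid A_F$ and $A_F\to\{d_F\}\cup F$.
\item For each face $g$, add an And-node $W_g$. Its children are two new private terminals and the nodes $O_F$ of the sets assigned to $g$. The node of the root face is the start symbol.
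\item Suppose that the dual tree crosses the incidence edge $\varepsilon=(F,x)$ from a face $g$ to its child $g'$. Replace $x$ in the rule of $A_F$ by a new terminal $x_\varepsilon$. Give $W_g$ an additional child $J_\varepsilon$, and add
\[
J_\varepsilon\to P_\varepsilon\mid Q_\varepsilon,\quad
P_\varepsilon\to\{x_\varepsilon,R_\varepsilon\},\quad
Q_\varepsilon\to\{x,R_\varepsilon\},\quad
R_\varepsilon\to W_{g'}.
\]
\end{enumerate}
Each two-way choice has probabilities $\frac12$, and the single rule of the Or-node $R_\varepsilon$ has probability $1$. The grammar is not recursive. The sample $X$ consists of all terminals.

Both choices at $J_\varepsilon$ produce $W_{g'}$ once. By induction down the dual tree, every derivation uses each $W_g$, $J_\varepsilon$ and $O_F$ exactly once. It therefore produces each private terminal and each $d_F$ once. Say that $F$ is \emph{selected} if $A_F$ is used. The terminal $x_\varepsilon$ is produced once precisely when exactly one of $A_F$ and $P_\varepsilon$ is used, that is, when $Q_\varepsilon$ is used if and only if $F$ is selected. The selected sets thus force all other choices, and each $x\in U$ is then produced once for each selected set containing it. So parses correspond bijectively to exact covers. Each has probability $2^{-(|\mathcal{F}|+q-1)}$, and $P(X)$ determines the number of exact covers.

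To draw the grammar, put $A_F$ at the vertex $F$, and draw the triangle $O_F,d_F,A_F$ inside the face assigned to $F$. On a crossed edge $\varepsilon$, place $x_\varepsilon,P_\varepsilon,Q_\varepsilon$ in this order from $A_F$ to $x$. Replace the segment between $P_\varepsilon$ and $Q_\varepsilon$ by two paths, one through $J_\varepsilon$ on the side of $g$ and one through $R_\varepsilon$ on the side of $g'$. Apart from its private terminals, all neighbors of $W_g$ now lie on the boundary of what remains of $g$. We can place $W_g$ and those terminals inside it without crossings.

Finally, replace each And-node with more than two children by a binary tree of And-nodes. Merge the arcs into each terminal of large degree through a binary tree of Or-nodes, each with a single rule of probability $1$. Both replacements can follow the cyclic order of the arcs, and both preserve the parses and their probabilities. The diagram is now planar with maximum degree three. Every And-node has at most one parent, so passing to the ground graph only subdivides arcs and attaches a path to the start symbol, which had degree two.
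\end{proof}

\section{Inference with Local Grammars}\label{app:local}
Constants in this appendix depend only on the grammar and on $d$, and $\|\cdot\|$ is the $\ell_\infty$ norm. We give an And-vertex the position of the item that heads it.

\begin{lemma}\label{lem:occ}
There are constants $C$ and $\Delta$ such that, in any parse of any sample, each vertex occurs at most $C$ times, and each vertex other than $s$ that occurs is within distance $\Delta$ of the sample.
\end{lemma}
\begin{proof}
Suppress the Or-vertices in the parse. In the remaining tree, every inner node has at least two children, all within distance $r$ of it. Fix a position $z$ and put $\eta=(3/4)^{1/r}$. Give a node at position $y$ the mass $\eta^{\|y-z\|}$. Let $a$ be the total mass of the inner nodes and $a'$ that of the leaves.

A child has at least $3/4$ of the mass of its parent, so the children of a node together have at least $3/2$ of its mass. Summing over the inner nodes gives $a+a'\ge\frac32a$. Hence $a+a'\le3a'$. Nodes at $z$ have mass $1$, so their number is at most
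\[
3\sum_{x\in X}\eta^{\|\mathrm{pos}(x)-z\|}.
\]
The elements of $X$ are distinct, so each position holds at most a constant number $\mu$ of them. The displayed quantity is therefore at most $3\mu\sum_{y\in\mathbb{Z}^d}\eta^{\|y\|}$. This series converges, and we let $C$ be the ceiling of the bound. Choose $\Delta$ with $3\mu\sum_{\|y\|>\Delta}\eta^{\|y\|}<1$. If $z$ is farther than $\Delta$ from the sample, there is then no node at $z$.

Each suppressed node other than $s$ lies on a chain of distinct Or-vertices that ends in a remaining node at the same position. Both conclusions thus extend to the Or-vertices.
\end{proof}

The next lemma is an elementary case of the geometric separator theorems \cite{miller}.

\begin{lemma}\label{lem:sep}
For any $q\ge1$ points of $\mathbb{Z}^d$, one can find in polynomial time a hyperplane $y_j=c$, with $c$ an integer, that contains at most $2q^{1-1/d}$ of them and has at most $(1-\frac1{4d})q$ strictly on each side.
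\end{lemma}
\begin{proof}
Let $g=\lfloor q/(4d)\rfloor$. For each axis $j$, let $l_j$ and $u_j$ be the $(g+1)$-th smallest and largest coordinates, counted with repetition. The box $\prod_j[l_j,u_j]$ contains at least $q-2dg\ge q/2$ points. So some interval $[l_j,u_j]$ contains at least $(q/2)^{1/d}$ integers, and for one of them the hyperplane contains at most $q/(q/2)^{1/d}\le2q^{1-1/d}$ points. Each open side of it misses at least $g+1>q/(4d)$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:occ}, we may build the ground graph from $X$ and the nonterminal items within distance $\Delta$ of $X$. There are $O(n)$ such positions. At each of them only $O(1)$ tuples of children have to be tested, so each carries $O(1)$ vertices and outgoing arcs. By the same lemma, any tree decomposition becomes a boundary system with $M_\tau=\{0,\dots,C\}^{B_\tau}$. Thus $b=2^{O(h)}$.

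Group the positions into cubic cells of side $r$, indexed by $\mathbb{Z}^d$. There are $q=O(n)$ occupied cells, each with $O(1)$ vertices. We put $s$ into every bag. Any arc not leaving $s$ joins cells whose indices differ by at most one in each coordinate.

For $d\ge2$, separate the occupied cells by Lemma~\ref{lem:sep} and recurse on the two sides. The bag of a recursive call consists of the vertices in its separator and in the separators of its ancestors. No arc joins the two sides of a separator, so this is a tree decomposition. The number of cells in a bag is at most
\[
\sum_{i\ge0}2\Bigl(\bigl(1-\tfrac1{4d}\bigr)^iq\Bigr)^{1-1/d}=O(n^{1-1/d}).
\]
For $d=1$, use a path of bags, each holding two consecutive occupied cells. Then $h=O(1)$ and $|T|=O(n)$. For a sample within $\rho$ rows, use consecutive occupied columns of cells in the same way, which gives $h=O(\rho)$. In each case Theorem~\ref{thm:alg} yields the stated bound.
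\end{proof}

\section{Bounds for Monotone Circuits}\label{app:mono}
Suppose that $D$ is acyclic. Then $L$ is triangular in a topological order, so $\det L=\prod_v\hat m_v$. In Algorithm~\ref{alg} we may replace $\phi_v(j)$ by $\hat\jmath\gamma_v(j)$, replace $\phi_e(j)$ by $\gamma_e(j)$, and omit $I_v$. By Lemma~\ref{lem:count} the output is unchanged, and the computation is now a monotone circuit. This gives the upper bounds.

For the lower bounds we use the classical decomposition argument \cite{valiant,jerrum}.

\begin{lemma}\label{lem:rect}
Let the variables be divided into $N\ge3$ groups, and let every monomial of $\Pi$ contain exactly one variable from each group, to the first power. If $\Pi$ has a monotone circuit with $\sigma$ gates, then $\Pi$ is a sum of at most $\sigma$ products $GH$ of polynomials with nonnegative coefficients. For each product there is a set $Y'$ of between $N/3$ and $2N/3$ groups such that all monomials of $G$ use exactly the groups in $Y'$, and all monomials of $H$ use exactly the others.
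\end{lemma}
\begin{proof}
Remove the gates that compute zero or do not lead to the output. There is no cancellation, so all remaining gates compute homogeneous polynomials. Walk down from the output, always to an input of largest degree, until the degree is at most $2N/3$. We arrive at a gate that computes some $G$ of degree more than $N/3$. Setting this gate to zero gives a smaller circuit for a polynomial $\Pi'$ with $\Pi=GH+\Pi'$, where $H$ has nonnegative coefficients. Repeat with $\Pi'$. Any monomial of $G$ times any monomial of $H$ is a monomial of $\Pi$, which gives the statement about $Y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
For part 1, put $q=n/w$. The root is an And-vertex with $q$ arcs to each of the Or-vertices $O_1,\dots,O_w$. Each $O_j$ has an arc of weight $z_{x,j}$ to every terminal $x$. The underlying graph is $K_{w,n+1}$, which has treewidth $w$. The monomials of the marginal correspond to the $n!/(q!)^w$ colorings of $X$ that use each of $w$ colors $q$ times.

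Group the variables by terminal, and consider a product $GH$ from Lemma~\ref{lem:rect}. Fixing a monomial of $H$ shows that all monomials of $G$ use color $j$ the same number $a_j$ of times, and all those of $H$ then use it $q-a_j$ times. With $\xi=|Y'|/n\in[\frac13,\frac23]$, the fraction of all monomials that appear in $GH$ is at most
\[
\frac{\prod_j\binom{q}{a_j}}{\binom{n}{|Y'|}}
=\frac{\prod_j\Pr[\mathrm{Bin}(q,\xi)=a_j]}{\Pr[\mathrm{Bin}(n,\xi)=|Y'|]}
\le(n+1)\Bigl(\frac{C_0}{\sqrt q}\Bigr)^{w}
\]
for an absolute constant $C_0$. Here we used Stirling's formula in the numerator, and the fact that $|Y'|$ is the mode in the denominator. Since $q\ge\sqrt n$, the circuit has at least $(n^{1/4}/C_0)^w/(n+1)$ gates. This is $n^{\Omega(w)}$ for $w\ge5$.

For part 2, let $\mathbf{e}_1,\dots,\mathbf{e}_d$ be the unit vectors. The parameters are positions. The terminals are a symbol $\diamond$ and a symbol $a_J$ for each $J\subseteq\{\pm\mathbf{e}_1,\dots,\pm\mathbf{e}_d\}$. There are Or-nodes $O_0,\dots,O_d$ with uniform probabilities, and $O_d$ is the start symbol.
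\begin{itemize}
\item At position $y$, the node $O_0$ chooses $J$. It produces $a_J$ at $y$ and $\diamond$ at $y+\delta$ for each $\delta\in J$, through an And-node if $J\ne\emptyset$.
\item For $i\ge1$, the node $O_i$ at $y$ produces either $O_{i-1}$ at $y$, or an And-node with children $O_{i-1}$ at $y$ and $O_i$ at $y+2\mathbf{e}_i$.
\end{itemize}
This grammar is local. Its ground graphs are acyclic, because each step from one Or-node to the next lowers the index $i$, or keeps it and increases the $i$-th coordinate.

For $\ell\ge2$, let the sites be the points of $\{0,\dots,2\ell-2\}^d$ with at most one odd coordinate. They are the vertices and the edge midpoints of a grid graph of side $\ell$, and $n=\Theta(\ell^d)$.

In any derivation, the positions of the symbols $a_J$ are congruent modulo $2$. If the derivation covers exactly the sites, these positions are vertices. For otherwise they would be midpoints of edges in one direction, and no symbol could occupy the midpoints in another direction. Hence every vertex carries some $a_J$, and every edge midpoint is claimed by exactly one end of its edge. Conversely, each such choice of ends is generated from the origin. The monomials of the evidence polynomial thus correspond to the orientations of the grid graph.

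Set the scores at the midpoints to $1$, and apply Lemma~\ref{lem:rect} with one group for each of the $\ell^d$ vertices. Consider a product $GH$ and an edge between $Y'$ and its complement. The orientation of this edge is determined by the monomial of $G$, and also by the monomial of $H$. It is therefore the same in all monomials of $GH$.

It remains to count such edges. Join each vertex of $Y'$ to each vertex outside it by the path that corrects the coordinates in order. There are at least $\frac29\ell^{2d}$ paths. Each uses an edge leaving $Y'$, and each edge lies on at most $\ell^{d+1}$ of them. So at least $\frac29\ell^{d-1}$ edges leave $Y'$. Each product thus contains at most a fraction $2^{-2\ell^{d-1}/9}$ of the monomials, and the circuit has at least $2^{2\ell^{d-1}/9}=2^{\Omega(n^{1-1/d})}$ gates.
\end{proof}

\end{document}
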